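\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eb}{\widehat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Short Proof of the Generalization Guarantee for\\ Heterogeneous Analog-Digital Mixture-of-Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog hardware runs Mixture-of-Experts (MoE) models efficiently, but it stores their weights inexactly. Chowdhury et al.\ (2026) gave a noise level below which a trained two-layer MoE still classifies every input correctly. They also showed that this level rises by a factor $(1-\alpha)/\alpha$ when the experts with the largest neurons are computed digitally, where $\alpha$ is the frequency of the rare informative tokens. Their proof imports three lemmas on router training from a companion paper. We give a self-contained proof in which one scalar inequality, proved by one induction, replaces all three. Only the Chernoff and Gaussian tail bounds are quoted. The proof improves both noise levels by a factor $\sqrt d$, where $d$ is the token dimension. We also make explicit three scale conditions that the original statement leaves unspecified, and show that none can be dropped.
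\end{abstract}

\section{Introduction}

Analog in-memory computing (AIMC) multiplies a vector by a matrix in the memory that holds the matrix. This suits MoE models, whose experts are costly to move, but every programmed weight carries an error. Chowdhury et al.~\cite{hetero} proposed keeping the experts with the largest neuron norms on a digital accelerator. They supported this rule with a generalization theorem (their Theorem~4.2, stated in full as Theorem~F.1).

Most of the difficulty of that theorem lies in the joint training of routers and experts. The proof in~\cite{hetero} takes three results on this process from~\cite{quant}: an early-phase lemma for experts aligned with rare tokens, another for frequent tokens, and a lemma stating that the relevant token eventually receives a routing weight above $1/2$. It then proves a strict separation between the norms of the two kinds of experts. This leads to the question:
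\begin{center}
\textit{How much of the training dynamics does the noise guarantee require?}
\end{center}

We show that it is enough for each router to end up ranking its own token first, and that this has a short proof. Our contributions are as follows.

1. \textbf{One induction for the training dynamics.} A single inequality covers the whole training run and both kinds of experts. No lemma of~\cite{hetero} or~\cite{quant} is used.

2. \textbf{Expert selection by counting.} Upper bounds on neuron norms suffice, so the norm-separation lemma is not needed.

3. \textbf{Larger noise levels.} Both thresholds gain a factor $\sqrt d$, and we allow noise in both projection layers.

\subsection{Related Works}

\textbf{Analog computing of MoE.} The theorem, the selection rule, and the final comparison of a margin with a perturbation are due to~\cite{hetero}. We know of no other proof of the theorem. The noise model simplifies that of~\cite{legallo}. Expert replacement and router calibration for analog hardware are studied in~\cite{romer}.

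\textbf{Training dynamics of MoE.} The analytical setting comes from~\cite{quant}, which builds on~\cite{prune}. The picture in which experts learn first and routers follow appears in this line of work and in~\cite{chen}. The idea of choosing the router step so small that the initial score gaps protect the early routing is also taken from~\cite{prune,quant}.

\textbf{Invariants of gradient descent.} Our inequality bounds a router score below by a quadratic function of the growth of the expert's weights. It is a one-sided, discrete relative of the balancedness laws of~\cite{du}, and especially of the quadratic relation between attention logits and MLP weights in~\cite{joma}. Conservation laws for MoE layers are studied in~\cite{tran}. We use no result from these papers.

\section{Background}

\subsection{The Mixture-of-Experts Architecture}

An input $X$ is a sequence of $n$ tokens in $\mathbb{R}^d$. Expert $s\in[k]$ has a router $u^{(s)}\in\mathbb{R}^d$, an up-projection with neurons $w^{(s)}_1,\dots,w^{(s)}_m\in\mathbb{R}^d$, and a fixed $m\times d$ down-projection whose entries all equal $a^{(s)}\in\{\pm1\}$.

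Under expert-choice routing~\cite{zhou}, the expert selects the $l$ positions whose tokens $x$ have the highest scores $\ip{u^{(s)}}{x}$, where $2\le l\le n$. It weights these positions by the softmax of their scores. Let $G^{(s)}(x)$ be the total weight on copies of $x$ in $X$, which is zero if no copy is selected. Thus $\sum_xG^{(s)}(x)=1$. Summing the output tokens and averaging their $d$ coordinates gives
\begin{equation}\label{model}
f(X)=\sum_{s=1}^k\sum_xG^{(s)}(x)\sum_{r=1}^ma^{(s)}\phi\big(\ip{w_r^{(s)}}{x}\big),\qquad \phi(z)=\max(z,0).
\end{equation}

\subsection{Analog In-Memory Computing}

Programming an expert adds independent $\mathcal N(0,c^2W_{\max}^2)$ noise to each of its weights. Here $W_{\max}$ is the largest magnitude in the tile column that holds the weight. Hence $W_{\max}\le\|w_r^{(s)}\|$ for an entry of $w_r^{(s)}$, and $W_{\max}=1$ in the down-projection. All norms are Euclidean. As in~\cite{hetero}, routers are computed exactly and converter noise is ignored. We write $\hat f$ for the noisy model.

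\section{The Heterogeneous Computation of MoE}

The method of~\cite{hetero} gives each expert a score, $\mathrm{MaxNNScore}$, obtained by multiplying the largest column norms of its projections. The top $\Gamma$ fraction of the experts are computed digitally and the others in analog. In~\eqref{model} the down-projection contributes the same factor to every score, so the method ranks experts by $\max_r\|w_r^{(s)}\|$.

\section{Theoretical Support of Expert Selection}

\subsection{Key Theoretical Insights}

\textbf{1. Accumulated routing weight is the right clock.} Let $\tau$ be the routing weight that an expert has given to its own token so far, scaled by the step size. Its activation on that token grows linearly in $\tau$. Its router score therefore grows quadratically in $\tau$, up to a linear loss, until the token ranks first. The minimum of this parabola is too shallow to cost the token its initial rank.

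\textbf{2. Routing weights average the noise.} They sum to one, so the output error is controlled by the largest analog neuron. After $T$ steps of size $\eta_e$, the margin per neuron is at least of order $\alpha\eta_eT/l^2$. Neuron norms are $O((1-\alpha)\eta_eT)$ in general and $O(\alpha\eta_eT)$ for experts aligned with rare tokens. The two ratios give the two thresholds.

\subsection{Analytical Setup}\label{setup}

We work in the setting of \cite[Section~4.2 and Appendix~D]{hetero} and \cite[Section~4.2]{quant}, with names for the hidden constants.

\textbf{Sequence sampling model.} Let $\cP\subset\mathbb{R}^d$ be an orthonormal set containing $o_1,o_2$. The relevant tokens are $\cP_r=\{\pm o_1,\pm o_2\}$ and the irrelevant tokens are $\cQ=\cP\setminus\{o_1,o_2\}$. A sample $(X,y)\sim\mathcal D$ has exactly one relevant token, with $y=1$ for $\pm o_1$ and $y=-1$ for $\pm o_2$. The rare tokens $o_1,o_2$ each have probability $\alpha/2$ and the frequent tokens $-o_1,-o_2$ each have probability $(1-\alpha)/2$, where $0<\alpha<1/4$. The other positions are filled independently from $\cQ$. Each $q\in\cQ$ occurs in $X$ with probability at most $\epsilon/2$.

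\textbf{Training setup.} SGD runs for $T$ steps on independent batches of size $B$, with step size $\eta_e$ for neurons and $\eta_r$ for routers. As in \cite[Appendix~D]{hetero}, gradients are taken on $1-yf(X)$, with the selected positions held fixed and $\phi'(0)=1$. For $v\in\cP_r$, let $p_v^{(s,t)}$ be the probability that $G^{(s)}(v)\ge1/l$ after $t$ steps, given that $X$ contains $v$.

\textbf{Initial model.} The experts are partitioned into sets $S_v$, $v\in\cP_r$, and $a^{(s)}$ is the label of $v$ for $s\in S_v$. There is a constant $\rho\in(0,1]$ such that initially, for every $v$ and every $s\in S_v$:
\begin{itemize}
\item[(A1)] $|S_v|\ge\rho k$, $p_v^{(s,0)}\ge\rho$, and at least $\rho m$ neurons have $\ip{w_r^{(s)}}{v}\ge0$. Given that $X$ contains $-v$, expert $s$ selects it with probability at most $\epsilon/2$.
\item[(A2)] All neurons have norm at most $C_n$. The scores of distinct tokens differ by at least $C_p>0$.
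\end{itemize}

\textbf{Parameters.} Following \cite[Theorem~F.1]{hetero}, write
\[
T=K\,\frac{l^2C_n\sqrt{\log l}}{\alpha\eta_e\sqrt{C_p}},\qquad \eta_r=\kappa\,\frac{\eta_eC_p}{ml^2C_n^2}.
\]
Let $R$ be the largest difference between two initial scores of one router. For a large constant $C$ that depends only on $\rho$, we assume:
\begin{itemize}
\item[(A3)] $\kappa\le1/C$, \quad $\epsilon\le\alpha^2/(C\kappa K^2l^2\log l)$, \quad $B\ge24\,d\log(kdT)$.
\item[(A4)] $\kappa K^2\ge C$, \quad $R\le\log(l/\rho)$, \quad $\eta_e\le lC_n/\rho$.
\end{itemize}

\textbf{Relation to the original hypotheses.} Conditions (A1) and (A2) are those of \cite{hetero,quant}. There, $\alpha$ is constant, $d=\Omega(l^8)$, and irrelevant tokens have probability $O(1/d)$. We read the last condition as $\epsilon=O(1/d)$, in line with the $O(1/d)$ gradient estimate in \cite[Appendix~E]{hetero}. If it is meant per position, the hidden constant includes $n$. For constant $\kappa$ and $K$, (A3) then asks only for $d=\Omega(l^2\log l/\alpha^2)$. The original batch size $\tilde\Omega(d^2)$ satisfies (A3) unless $kT$ is exponential in $d$.

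Condition (A4) fixes three scales that the statement in~\cite{hetero} leaves open. It holds in the usual reading, where $\kappa$, the initial router norms and $\eta_e/C_n$ are constants and $K$ is a large enough constant. Appendix~\ref{needed} shows that the conclusion can fail, even without noise, if any one of its three parts is dropped.

\subsection{Theoretical Generalization Guarantees}

\begin{lemma}\label{lem}
Assume (A1)--(A4). With probability at least $1-d^{-2}$, the trained model has the following properties.
\begin{itemize}
\item[(i)] $p_v^{(s,T)}=1$ for all $v\in\cP_r$ and $s\in S_v$.
\item[(ii)] $yf(X)\ge\rho^3km\,\alpha\eta_eT/(24l^2)$ on the support of $\mathcal D$.
\item[(iii)] Every neuron has norm at most $4(1-\alpha)\eta_eT$. Every neuron of an expert in $S_{o_1}\cup S_{o_2}$ has norm at most $4\alpha\eta_eT$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem} is all that we need to know about training. It is proved from the SGD updates in Appendices~\ref{prelim} and~\ref{pflem}.

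\begin{theorem}\label{thm}
Assume (A1)--(A4). Let $\gamma$ be the fraction of experts with $p_{-o_1}^{(s,T)}=1$ or $p_{-o_2}^{(s,T)}=1$, and put
\[
c_A^*=\frac{\alpha}{1-\alpha}\cdot\frac{\rho^3}{600\,l^2\sqrt{\log(kmld^2)}},\qquad c_H^*=\frac{1-\alpha}{\alpha}\,c_A^*.
\]
In each of the following cases, with probability at least $1-2d^{-2}$ over the batches and the noise, $y\hat f(X)>0$ for every $(X,y)$ in the support of $\mathcal D$.
\begin{itemize}
\item[(i)] $c\le c_A^*$, and any set of experts, possibly all of them, is computed in analog.
\item[(ii)] $c\le c_H^*$, and the top $\Gamma\ge\gamma$ fraction of experts by $\mathrm{MaxNNScore}$ is computed digitally.
\end{itemize}
\end{theorem}

Up to their unspecified constant, the thresholds of \cite[Theorems~4.2 and~F.1]{hetero} are $c_A=c_A^*/\sqrt d$ and $c_H=c_H^*/\sqrt d$. Theorem~\ref{thm} therefore contains both claims made there. In fact $\alpha\sqrt d\ge1$ in this setting, so $c_H\le c_A^*$, and both original claims follow from case~(i) alone. Case~(ii) shows that the factor $(1-\alpha)/\alpha$ persists at the larger noise level.

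\section{Conclusion}

The noise guarantee for heterogeneous MoE computation follows from one quadratic inequality for the router score, elementary norm bounds, and a Gaussian tail bound. As in~\cite{hetero}, the thresholds are sufficient conditions. We do not determine the noise levels at which the two schemes actually fail.

\appendix

\section{Preliminaries}\label{prelim}

\textbf{Constants.} Put
\[
\eta=\frac{\eta_e}{C_n},\qquad N=\eta T,\qquad \lambda=\frac{\kappa C_p}{l^2},\qquad \mu=\frac{\rho\alpha}{12\,l},\qquad b=\frac{\rho^2}{504}.
\]
Every sequence contains an irrelevant token, so $2/\epsilon\le|\cQ|\le d$. The score gaps give $|\cQ|C_p\le R$, so $C_p\le R\epsilon$. With hidden constants that depend only on $\rho$, (A3) and (A4) now give $R=O(\log l)$, $\eta=O(l)$, $K\ge C$, and
\[
C_p=O\Big(\frac1{C^2l^2}\Big),\quad \frac{\epsilon}{\mu^2}=O\Big(\frac1{C^2}\Big),\quad \lambda\epsilon N^2\le\frac1C,\quad \lambda\mu^2N^2=\frac{\rho^2\kappa K^2\log l}{144},\quad \frac{\mu N}{l}=\frac{\rho K}{12}\sqrt{\frac{\log l}{C_p}}=\Omega(Cl).
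\]
For large $C$ we therefore have $N\ge1$, $C_p\le1$, $\kappa<\rho^2b$, and
\begin{equation}\label{consts}
\epsilon\le\frac{b\mu^2}{2},\qquad \lambda\epsilon N(1+N)\le\frac12,\qquad b\lambda\mu^2N^2\ge R+1,\qquad 1+\eta+\epsilon N\le\frac{\rho^2\mu N}{4l}.
\end{equation}
In particular, $2/d\le\epsilon\le\min(\rho\mu/4,\alpha^2)$.

\textbf{Batches.} With probability at least $1-d^{-2}$, the following hold in every batch, for all $q\in\cQ$, $v\in\cP_r$ and $s\in S_v$.
\begin{itemize}
\item[(B1)] At most an $\epsilon$ fraction of the sequences contain $q$, and at most a $2\alpha$ fraction contain a rare token.
\item[(B2)] The \emph{initial} router of $s$ selects $-v$ in at most an $\epsilon$ fraction of the sequences. It gives $v$ weight at least $1/l$ in at least a $\rho\alpha/4$ fraction.
\end{itemize}
Indeed, these events do not depend on the training trajectory. By the Chernoff bound, an event of probability at most $p$ has batch frequency above $2p$ with probability at most $e^{-Bp/3}$. An event of probability at least $p$ has frequency below $p/2$ with probability at most $e^{-Bp/8}$. We apply these bounds at most $(d+2k)T\le kdT$ times, always with $p\ge1/d$, and $e^{-B/(8d)}\le(kdT)^{-3}$. From now on we assume (B1) and (B2), and the analysis of training is deterministic.

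\textbf{Updates.} Fix an expert and drop its index. Let $u^t$ and $G_t$ be its router and routing weights at step $t$, and let $w_r^t$ be its neurons \emph{divided by $C_n$}. Put $h_t(x)=\frac1m\sum_r\phi(\ip{w_r^t}{x})$, so that the expert outputs $amC_n\sum_xG_t(x)h_t(x)$. Write $\Eb_t$ for the average over batch $t$. Since $\eta_rmC_n=\lambda\eta$, differentiating~\eqref{model} gives
\begin{align}
w_r^{t+1}-w_r^t&=\eta\,\Eb_t\Big[ya\sum_xG_t(x)\,\mathbf 1\{\ip{w_r^t}{x}\ge0\}\,x\Big],\label{wup}\\
u^{t+1}-u^t&=\lambda\eta\,\Eb_t\Big[ya\sum_{x,x'}G_t(x)G_t(x')\big(h_t(x)-h_t(x')\big)\,x\Big].\label{uup}
\end{align}
The routing weights sum to one, so $\|w_r^t\|\le1+\eta t$ and $0\le h_t\le1+\eta t$. For $q\in\cQ$, (B1) gives $\Eb_t[G_t(q)]\le\epsilon$. Hence, for $t\le T$,
\begin{equation}\label{irr}
h_t(q)\le1+\epsilon\eta t,\qquad |\ip{u^t-u^0}{q}|\le D_t:=\lambda\epsilon\,\eta t(1+\eta t)\le\tfrac12.
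\end{equation}
Finally, let $o$ be a relevant token with label $-a$. By~\eqref{wup}, each step changes $\ip{w_r^t}{o}$ by at most $\eta$, and in the direction of zero if it is nonzero. Thus
\begin{equation}\label{wrong}
|\ip{w_r^t}{o}|\le1+\eta.
\end{equation}

\section{Proof of Lemma~\ref{lem}}\label{pflem}

\begin{proof}[Proof of (i)]
Fix $s\in S_v$. Define the clock, the guaranteed gain of $v$ over irrelevant tokens, and the initial deficit of $v$ by
\[
\tau_t=\eta\sum_{i<t}\Eb_i[G_i(v)],\qquad z_t=\ip{u^t-u^0}{v}-D_t,\qquad M=\max_{x\in\cQ\cup\{v\}}\ip{u^0}{x-v}\in[0,R].
\]
By~\eqref{irr}, for every $q\in\cQ$,
\begin{equation}\label{gain}
\ip{u^t}{v\pm q}\ge\ip{u^0}{v\pm q}+z_t.
\end{equation}
We prove by induction that, for $0\le t\le T$,
\begin{equation}\label{key}
\boxed{\,z_t>\min\{M,\ b\lambda\tau_t^2-C_p\}.\,}
\end{equation}
This is clear for $t=0$. Suppose that it holds at all steps $i<t$, so that $z_i>-C_p$ at these steps.

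\textbf{The clock advances.} Let $i<t$. By~\eqref{gain} and (A2), every irrelevant token that started below $v$ is below it at step $i$, and every one that started above $-v$ is above it. So in any sequence, $v$ is selected if it was initially, and $-v$ is selected only if it was initially.

When $v$ is selected, $1/G_i(v)-1$ is the sum of the $l-1$ largest values of $\exp\ip{u^i}{x-v}$ over the other positions. By~\eqref{gain}, the value at each position has grown by a factor of at most $e^{C_p}<3$. Thus $G_i(v)\ge G_0(v)/3$, and (B2) gives
\begin{equation}\label{mass}
\Eb_i[G_i(v)]\ge\mu,\qquad \Eb_i[G_i(-v)]\le\epsilon\qquad(i<t).
\end{equation}

\textbf{The activation follows the clock.} By~\eqref{wup} and~\eqref{mass}, a neuron with $\ip{w_r^i}{v}\ge0$ gains at least $\tau_{i+1}-\tau_i-\eta\epsilon\ge\frac34(\tau_{i+1}-\tau_i)$ along $v$ in step $i<t$. Using (A1), \eqref{irr} and $\epsilon\le\rho\mu/4$, we obtain
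\begin{equation}\label{act}
\tau_i\ge\mu\eta i,\qquad h_i(v)\ge\tfrac34\rho\tau_i,\qquad h_i(q)\le1+\tfrac14\rho\tau_i\qquad(i\le t,\ q\in\cQ).
\end{equation}

\textbf{The router follows the activation.} Let $Y_i$ be the total contribution of the terms $x=v$ in~\eqref{uup} to $\ip{u^i-u^0}{v}$. The only other terms that contribute have $x=-v$. By~\eqref{mass}, their total is at most $D_i$ in absolute value for $i\le t$. In particular, $z_t\ge Y_t-2D_t$. Since $ya=1$ on sequences containing $v$, \eqref{act} gives
\begin{equation}\label{inc}
Y_{i+1}-Y_i\ge\lambda\eta\,\Eb_i\big[G_i(v)(1-G_i(v))\big]\big(\tfrac12\rho\tau_i-1\big)\qquad(i<t).
\end{equation}
Note also that $0\le\tau_{i+1}-\tau_i\le\eta\le l/\rho$. There are two cases.

\emph{Case 1: $Y_j>M+2$ for some $j<t$.} By~\eqref{inc}, the increment at step $i$ can be negative only if $\tau_i<2/\rho$, and it is then at least $-\lambda(\tau_{i+1}-\tau_i)$. The total loss is thus at most $\lambda(2/\rho+\eta)\le\kappa/\rho<1$. Hence $Y_t>M+1$ and $z_t>M$.

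\emph{Case 2: $Y_i\le M+2$ for all $i<t$.} For these $i$ and all $q\in\cQ$,
\[
\ip{u^i}{v-q}\le\big(\ip{u^0}{v-q}+M\big)+2+2D_i\le R+3.
\]
Therefore $G_i(v)/(1-G_i(v))\le e^{R+3}/(l-1)\le41/\rho$, which gives $1-G_i(v)\ge\rho/42$. Now sum~\eqref{inc}, using $2\sum_{i<t}\tau_i(\tau_{i+1}-\tau_i)=\tau_t^2-\sum_{i<t}(\tau_{i+1}-\tau_i)^2\ge\tau_t^2-\eta\tau_t$:
\[
Y_t\ge\lambda\sum_{i<t}(\tau_{i+1}-\tau_i)(6b\tau_i-1)\ge\lambda\big(3b\tau_t^2-(1+\eta)\tau_t\big).
\]
From $\eta t\le\tau_t/\mu$ and $\epsilon\le b\mu^2/2$ we get $2D_t\le\lambda(\tau_t+b\tau_t^2)$. Completing the square and using $2+\eta\le2l/\rho$,
\[
z_t\ge\lambda\big(2b\tau_t^2-(2+\eta)\tau_t\big)\ge b\lambda\tau_t^2-\frac{\lambda(2+\eta)^2}{4b}\ge b\lambda\tau_t^2-\frac{\kappa C_p}{\rho^2b}>b\lambda\tau_t^2-C_p.
\]
This proves~\eqref{key}, and so \eqref{mass} and~\eqref{act} hold with $t=T$.

Since $\tau_T\ge\mu N$, \eqref{consts} gives $b\lambda\tau_T^2-C_p\ge R\ge M$. Hence $z_T>M$. By~\eqref{gain}, $v$ outscores every irrelevant token. It therefore has weight at least $1/l$ in every sequence that contains it.
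\end{proof}

\begin{proof}[Proof of (ii)]
Let $X$ contain $v\in\cP_r$, and consider the contribution of each expert to $yf(X)/(mC_n)$. It is nonnegative if $a^{(s)}=y$. It is at least $3\rho\mu N/(4l)$ if $s\in S_v$, by (i) and~\eqref{act}. It is at least $-(1+\eta+\epsilon N)$ if $a^{(s)}=-y$, by~\eqref{irr} and~\eqref{wrong}. Using $|S_v|\ge\rho k$ and~\eqref{consts},
\[
\frac{yf(X)}{kmC_n}\ge\frac{3\rho^2\mu N}{4l}-\frac{\rho^2\mu N}{4l}=\frac{\rho^3\alpha N}{24\,l^2}.
\]
This is the claim, because $C_nN=\eta_eT$.
\end{proof}

\begin{proof}[Proof of (iii)]
Every neuron satisfies $\|w_r^T\|\le1+N\le4(1-\alpha)N$. Now let $s\in S_v$ with $v$ rare. The vector $w_r^T-w_r^0$ lies in the span of $\cP$, and we split it into three parts.
\begin{itemize}
\item Along $v$, its length is at most $2\alpha N$, by (B1) and~\eqref{mass}.
\item Along the other relevant direction, its length is at most $2+\eta$, by~\eqref{wrong}.
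\item In the span of $\cQ$, its length is at most $\sqrt\epsilon\,N\le\alpha N$, because at each step $\sum_q\Eb_t[G_t(q)]^2\le\epsilon\sum_q\Eb_t[G_t(q)]\le\epsilon$.
\end{itemize}
Hence $\|w_r^T\|\le3+\eta+3\alpha N\le4\alpha N$, by the last inequality in~\eqref{consts}. Multiplying by $C_n$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm}}

\begin{proof}
Fix a trained model that satisfies Lemma~\ref{lem}, with neurons in their original scale. Put $W=4(1-\alpha)\eta_eT$ in case~(i) and $W=4\alpha\eta_eT$ in case~(ii).

\textbf{Every analog neuron has norm at most $W$.} In case~(i) this is Lemma~\ref{lem}(iii). In case~(ii), the experts with a neuron of norm above $W$ occupy the top of the ranking. They all lie in $S_{-o_1}\cup S_{-o_2}$ by Lemma~\ref{lem}(iii), and this set has at most $\gamma k\le\Gamma k$ elements by Lemma~\ref{lem}(i). So they are all digital.

\textbf{The noise is smaller than the margin.} Consider an analog neuron $w$ with programmed value $\hat w$. For each unit vector $x\in\cP$, the error $\ip{\hat w-w}{x}$ is a centered Gaussian with standard deviation at most $cW$. Noise in the down-projection changes this neuron's coefficient in~\eqref{model} from $a$ to $a+\xi$, where $\xi\sim\mathcal N(0,c^2/d)$ is the average of $d$ errors.

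Let $\Lambda=2\sqrt{\log(kmld^2)}$. A centered Gaussian exceeds $\Lambda$ standard deviations in absolute value with probability at most $2e^{-\Lambda^2/2}=2(kmld^2)^{-2}$. There are at most $km(d+1)$ variables to control. With probability at least $1-d^{-2}$, therefore, $|\xi|\le c\Lambda$ and $|\ip{\hat w-w}{x}|\le c\Lambda W$ for all analog neurons and all tokens $x$. Since $\phi$ is $1$-Lipschitz and $c\Lambda\le1$,
\[
\big|(a+\xi)\phi(\ip{\hat w}{x})-a\phi(\ip{w}{x})\big|\le c\Lambda W+c\Lambda(W+c\Lambda W)\le3c\Lambda W.
\]
The routing weights of each expert are unchanged and sum to one. In both cases $cW\le4c_H^*\alpha\eta_eT$. So, simultaneously for all $X$ in the support,
\[
|\hat f(X)-f(X)|\le3km\,c\Lambda W\le\frac{\rho^3km\,\alpha\eta_eT}{25\,l^2}.
\]
This is less than the margin in Lemma~\ref{lem}(ii).
\end{proof}

\section{Why Condition (A4) Is Needed}\label{needed}

This appendix is not used in the proofs. Let $n>l$ and $|\cQ|=d-2$, draw irrelevant tokens uniformly, and fix $q^*\in\cQ$ and $\Delta\ge1$. For each $s\in S_v$, give $v$ the initial score $2$ and $q^*$ the score $2+\Delta$. Give the remaining directions of $\cP$ distinct scores in $(0,1)$. Then $-v$ is not selected initially, and $v$ ranks first unless $q^*$ is present. The routing requirements in (A1) and (A2) thus hold for large $d$, with $C_p=O(1/d)$ independent of $\Delta$. For $\Delta=1$ we have $R=5$, so Theorem~\ref{thm} covers these routers, whose ranking has to change during training.

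By~\eqref{uup}, whatever the batches are, no score moves by more than
\[
V=\lambda\eta\sum_{t<T}(1+\eta t).
\]
Suppose $V<\Delta/2$. Then every trained router still ranks $q^*$ above all relevant tokens. On a sequence with $n-1$ copies of $q^*$, no expert selects the relevant token, so the output does not depend on the label. Some sequence of positive probability therefore has $yf(X)\le0$, even without noise.

Dropping any one part of (A4) allows $V<\Delta/2$:
\begin{itemize}
\item Without the lower bound on $\kappa K^2$, fix $K$ and $\Delta=1$, and take $\kappa$ small.
\item Without the bound on $R$, take $\Delta$ large. This does not change $V$.
\item Without the bound on $\eta_e$, take $\Delta=1$ and $\eta_e$ so large that $T=1$. Then $V=\kappa K\sqrt{C_p\log l}/\alpha$, which tends to zero as $d$ grows.
\end{itemize}
Some condition of each kind is thus implicit in the original theorem. We do not claim that the particular bounds in (A4) are the weakest possible.

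\end{document}
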